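\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\alg}{\textup{\textsc{Rebound}}}

\title{Adversarial Contextual Bandits with\\ Near-Optimal Regret at Every Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

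\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with i.i.d.\ contexts and adversarial losses, and ask for a regret guarantee at each individual context. Since contexts learn from each other's exploration, these guarantees compete. We characterize the ones that can hold together, for every context distribution and every symmetric convex class of loss functions. Our condition is necessary already for stochastic losses. It is sufficient against an adaptive adversary, with high probability, up to a factor $\sqrt K\,\mathrm{polylog}(KT)$, where $K$ is the number of actions and $T$ the number of rounds. Up to this factor, which involves no dimension, entropy or eigenvalue decay, adversarial losses are thus no harder than stochastic ones, context by context. For losses in a reproducing kernel Hilbert space, the algorithm runs in polynomial time given sampling access to the contexts. For the Mat\'ern kernel of smoothness $\nu$ in dimension $d$, the best regret that can be promised to all contexts is $\widetilde\Theta(T^{\frac{\nu+d}{2\nu+d}})$ if $\nu\le1$ and $\widetilde\Theta(T^{\frac{2\nu+d-1}{3\nu+d-1}})$ if $\nu>1$, and we also determine its dependence on $K$.
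\end{abstract}

\section{Introduction}

A contextual bandit algorithm serves a population. In each round a context arrives, such as a patient or a customer. The learner chooses one of $K$ actions and observes the loss of that action only. The usual regret is an average over the population, and it does not say how the cost of learning is shared. This matters when a guarantee is owed to each subgroup, or when the learner's policies are also applied to a population other than the one that supplies the data.

In the adversarial model of \citet{NO20}, the contexts are i.i.d.\ and an adversary picks a new linear loss function in each round. \citet{LWZ23} and \citet{EMOW25} removed the need for a context simulator in this model, and \citet{BH26} obtained near-optimal oracle-efficient bounds for finite policy classes. Our starting point is the work of \citet{NOV24}, who allow losses in a reproducing kernel Hilbert space (RKHS). They give bounds of $\tO(KT^{\frac12(1+\frac1c)})$ for eigenvalues decaying as $j^{-c}$ and $\tO(K\sqrt T)$ for exponential decay, and compare them with the bounds known for stochastic losses.

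All of these results concern the average regret. Yet the method of \citet{NO20} and \citet{NOV24} runs a separate online learner at each context $x$, so it is natural to ask for the regret of that learner. Their analysis does not determine it. Like the per-state bounds used in policy optimization \citep{LWL21}, it contains variance terms that depend on what the learner does at other contexts, and these are controlled by averaging over $x$. The dependence is real: a context may need information about an action that other contexts have no reason to play. Such externalities have been studied in particular stochastic models \citep{RSVW18,JKL20,BF21}.

Our main contribution is to determine which functions $x\mapsto T\eps(x)$ can be guaranteed as regret bounds. The answer covers every context distribution and every symmetric convex loss class, including RKHS balls, H\"older and Sobolev balls, and linear models whose parameter is shared among the actions. It is a fixed-point condition that we call \emph{sustainability}: the exploration that all contexts can afford within their budgets must be enough to compare the near-optimal actions at each $x$ to accuracy $\eps(x)$. We prove the following.
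\begin{itemize}[noitemsep]
\item Budgets that any algorithm meets on all stochastic instances are sustainable, up to a constant (Theorem~\ref{thm:lower}).
\item Sustainable budgets can be met against an adaptive adversary, with high probability (Theorem~\ref{thm:upper}). The two results differ by a factor $\sqrt K\,\mathrm{polylog}(KT)$, whatever the size of the class (Corollary~\ref{cor:equiv}).
\item For kernels, the condition gives rates that are tight in $T$ and $K$ up to logarithms (Theorem~\ref{thm:rates}). For Mat\'ern kernels, the exponent of \citet{NOV24} can be guaranteed at every context if and only if $\nu\le1$. Under exponential eigendecay, the worst-case exponent is $2/3$ instead of $1/2$.
\end{itemize}

At a high level, a context with budget $\eps$ per round can play an action with gap $\Delta$ at rate about $\eps/(\eps+\Delta)$. This is the inverse-gap weighting of \citet{AL99} and \citet{FR20}. Our algorithm has to explore at this rate \emph{with respect to the true cumulative gaps}, because other contexts rely on it. The difficulty is that an adversary can let an action fall far behind and later catch up. While the action is behind, it is rarely played, and its estimated loss accumulates a large error. When it catches up, its gap can no longer be estimated well enough to set the exploration rate.

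We resolve this by noting that such a \emph{rebound} also creates a profit. A sequence of actions with two switches then beats every fixed action by an amount proportional to the rebound. The algorithm tracks these sequences and spends the profit on additional exploration, which in turn keeps the estimates accurate at the other contexts. The idea of earning negative regret when a discarded action recovers appears in the work of \citet{AC16} on multi-armed bandits. We also use two established tools: near-optimal linear estimation of linear functionals \citep{IK85,Don94}, and multi-scale exponential weights \citep{BDHN19,CLW21}.

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:algo} gives the algorithm and the results. The main proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:discussion} discusses their scope. The appendices contain the remaining proofs and the implementation.

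\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$ and $u_+=\max\{u,0\}$. The gap of action $a$ at context $x$ under $f:\X\times[K]\to\mathbb R$ is $\Delta_f(x,a)=f(x,a)-\min_bf(x,b)$. The operator $\E_t$ conditions on everything determined before the context of round $t$ is drawn, and we call such quantities predictable. A tilde hides logarithmic factors. Throughout, $K,T\ge2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Adversarial contextual bandits and the regret at a context}

Let $\D$ be a distribution on a measurable space $\X$, and let $\F$ be a class of measurable functions from $\X\times[K]$ to $[-1,1]$. The learner knows both; for RKHS losses, sampling access to $\D$ will suffice. Each round $t=1,\dots,T$ has three steps:
\begin{enumerate}[noitemsep]
\item Based on the past, the learner fixes a randomized policy $\pi_t$ and the adversary chooses $\ell_t\in\F$.
\item A fresh context $X_t\sim\D$ is revealed, and the learner draws $A_t\sim\pi_t(\cdot|X_t)$.
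\item The learner observes $Y_t\in[-1,1]$, whose mean given everything so far is $\ell_t(X_t,A_t)$.
\end{enumerate}
Exact feedback, $Y_t=\ell_t(X_t,A_t)$, is a special case. The \emph{stochastic instance} $f\in\F$ is the environment with $\ell_t=f$ and $Y_t\in\{-1,1\}$ for all $t$.

Let $L_t=\sum_{u\le t}\ell_u$. The \emph{regret at context $x$} is the random variable
\[
R_T(x)=\sum_{t=1}^T\sum_a\pi_t(a|x)\ell_t(x,a)-\min_aL_T(x,a).
\]
The regret of a group $E\subseteq\X$ is $\int_ER_T\,d\D$. For a fixed $E$, its expectation bounds the expected regret on the rounds with $X_t\in E$ against any fixed policy. Taking $E=\X$ bounds the regret studied by \citet{NOV24}.

\subsection{Loss classes and sustainable profiles}

\begin{assumption}\label{ass:class}
The class $\F$ is nonempty and convex, and $\F=-\F$. For measurability, we also assume that $\F$ has a countable subset from which every member can be obtained as a pointwise limit of a sequence.
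\end{assumption}

This assumption is in force throughout. A \emph{product class} $\F_0^K$ consists of all $f$ with $f(\cdot,a)\in\F_0$ for each $a$. The \emph{RKHS class} is the product class in which $\F_0$ is the unit ball of a separable RKHS with measurable kernel $\kappa(x,y)=\ip{\varphi(x)}{\varphi(y)}$ and $\kappa(x,x)\le1$.

A \emph{profile} is a measurable function $\eps:\X\to(0,\infty)$. We read $\eps(x)$ as the regret per round allowed at $x$. For $f,g\in\F$, define
\[
\mathcal I_\eps(f,g)=\int\sum_{a}\frac{\eps(y)}{\eps(y)+\Delta_f(y,a)}\,g(y,a)^2\,\D(dy).
\]
This measures the information per round about a perturbation $g$ of the instance $f$, when each action is explored at each context as much as the budget there permits.

\begin{definition}\label{def:sust}
For $n>0$, a profile $\eps$ is \emph{$n$-sustainable} if, for all $f,g\in\F$, $x\in\X$ and $a,b\in[K]$,
\[
\max\{\Delta_f(x,a),\Delta_f(x,b)\}\le\eps(x)\ \text{ and }\ n\,\mathcal I_\eps(f,g)\le1
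\quad\Longrightarrow\quad g(x,a)-g(x,b)\le\eps(x).
\]
\end{definition}

Applying the definition to $f/r$ and $g/r$ shows that, for $r\ge1$,
\begin{equation}\label{eq:scaling}
\eps\text{ is $n$-sustainable}\quad\Longrightarrow\quad r\eps\text{ is $(n/r^2)$-sustainable}.
\end{equation}

\paragraph{An example.} Let $\X=\{-1,0,1\}$ and $K=2$. Let $\D$ be uniform on $\{-1,1\}$, and let $\F_0$ consist of the affine functions bounded by one. Consider $\eps(\pm1)=\eps_1$ and $\eps(0)=\eps_0$, both at most $1/4$. Up to constants, this profile is $n$-sustainable exactly when
\[
n\eps_1^2\gtrsim1\qquad\text{and}\qquad n\eps_1\eps_0^2\gtrsim1.
\]
For necessity, let $f$ and $g$ vanish on the second action. On the first, take $f=0$ and $g=2\eps_1$, and then $f(y)=y$ and $g(y)=2\eps_0(1+y)$. For sufficiency, note that the weights in $\mathcal I_\eps$ are at least $1/2$ for near-optimal actions and at least $\eps_1/3$ for all actions, and that $g(0,a)$ is the average of $g(\pm1,a)$. By the theorems below, any one context can therefore be promised regret $\tO(\sqrt T)$, but the best common promise is of order $T^{2/3}$.

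\section{Algorithm and main results}\label{sec:algo}

Our algorithm, \alg, takes a profile $\eps\ge1/T$ and a confidence level $\delta\in(0,1)$. It uses the parameters
\[
\iota=9\ln(KT/\delta),\qquad\gamma=\frac1{60\iota},\qquad\lambda=10^5\iota^{7/2},\qquad s(x)=\lambda T\eps(x).
\]
Note that $\iota\ge12$ and $s(x)\ge\lambda$. We describe the algorithm as if it ran at all contexts at once; Appendix~\ref{app:impl} shows how to evaluate it only where needed. It consists of an exploration rule, a loss estimator and a tracking rule.

\paragraph{Exploration.} Given loss estimates $\hl_t$, let $\hL_t=\sum_{u\le t}\hl_u$ and $\hD_t=\Delta_{\hL_t}$. The \emph{leader} $b_{t+1}(x)$ is the first action that minimizes $\hL_t(x,\cdot)$. The largest gap and the largest rebound so far are
\[
M_t(x,a)=\max_{0\le u\le t}\hD_u(x,a),\qquad
W_t(x)=\max_{0\le v\le t}\ \max_a\ \bigl(M_v(x,a)-2\hD_v(x,a)\bigr)\ge0 .
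\]
Put $V_t(x)=s(x)+W_t(x)$ and $U_t(x,a)=V_t(x)+M_t(x,a)$. Both are nondecreasing in $t$. Since $\hD_t\le M_t\le W_t+2\hD_t$, we have
\begin{equation}\label{eq:UV}
V_t(x)+\hD_t(x,a)\ \le\ U_t(x,a)\ \le\ 2\bigl(V_t(x)+\hD_t(x,a)\bigr).
\end{equation}
The probability of exploring action $a$, and the probability that is left over, are
\begin{equation}\label{eq:explore}
e_t(x,a)=\frac\gamma K\cdot\frac{V_{t-1}(x)}{U_{t-1}(x,a)},\qquad\omega_t(x)=1-\sum_ae_t(x,a).
\end{equation}

\paragraph{Loss estimates.} We estimate the loss relative to the leader, $z_t(x,a)=\ell_t(x,a)-\ell_t(x,b_t(x))$, from exploration rounds only. Define the measure $\mu_t(dy,a)=e_t(y,a)\D(dy)$ and the modulus of continuity
\[
m_t(x,a)=\sup\Bigl\{g(x,a)-g(x,b_t(x)):\ g\in\F,\ T\textstyle\int g^2d\mu_t\le1\Bigr\}.
\]
Let $\Sc$ be the set of powers of two in $[1,4T)$.

\begin{lemma}\label{lem:weights}
For each $t,x,a$, there are a predictable function $w_{t,x,a}$ on $\X\times[K]$ and a predictable scale $S_t(x,a)\in\Sc$ such that $S_t(x,a)\le\max\{1,8Tm_t(x,a)\}$ and
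\[
\sup_{g\in\F}\Bigl|\int w_{t,x,a}\,g\,d\mu_t-g(x,a)+g(x,b_t(x))\Bigr|\le\frac{S_t(x,a)}T,\qquad
\int w_{t,x,a}^2\,d\mu_t\le\frac{S_t(x,a)^2}T .
\]
\end{lemma}

The proof is in Appendix~\ref{app:weights}. Any choice with these properties will do, and for the RKHS class ridge regression provides one. With $I_t\in\{0,1\}$ indicating that round $t$ explores, we set
\begin{equation}\label{eq:estimate}
\hl_t(x,a)=I_t\,w_{t,x,a}(X_t,A_t)\,Y_t\quad\text{clipped to }[-S_t(x,a),S_t(x,a)].
\end{equation}

\paragraph{Tracking.} Each context runs its own copy of the following rule, so we omit $x$. An \emph{expert} $i$ consists of an action sequence $(a_{i,1},\dots,a_{i,T})$ with at most two switches and a scale $\sigma_i\in\Sc$. Its learning rate is $\eta_i=1/(2\iota\sigma_i)$, and its cost in round $t$ is
\[
c_t(i)=\begin{cases}\omega_t\,\hl_t(a_{i,t})&\text{if }S_t(a_{i,t})\le\sigma_i,\\2\omega_t&\text{otherwise.}\end{cases}
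\]
The rule keeps a distribution $p_t$ over experts and a threshold $B_t$, starting from $p_1(i)\propto\sigma_i^{-2}$ and $B_1=2$. It recommends $q_t(a)=\sum_ip_t(i)\ind{a_{i,t}=a}$. After the round it computes
\[
p_t'(i)=p_t(i)\exp\bigl(-\eta_ic_t(i)-\eta_i^2c_t(i)^2+\eta_i\zeta_t\bigr),
\]
where $\zeta_t$ is the unique number that makes $p_t'$ sum to one. Write $\bar\sigma(p)=\sum_ip(i)\sigma_i$. If $\bar\sigma(p_t')\le B_t$, the rule sets $(p_{t+1},B_{t+1})=(p_t',B_t)$. Otherwise it \emph{restarts}, with $(p_{t+1},B_{t+1})=(p_1,2B_t)$. Since $\bar\sigma(p_1)\le2$, we always have $\bar\sigma(p_t)\le B_t<8T$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} \alg\\
\textbf{Parameters:} profile $\eps$, confidence level $\delta$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}[noitemsep,topsep=2pt]
\item Observe $X_t$, and compute $e_t(X_t,\cdot)$ from \eqref{eq:explore} and $q_t(X_t,\cdot)$ from the tracking rule.
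\item For each $a$, let $(I_t,A_t)=(1,a)$ with probability $e_t(X_t,a)$, and $(I_t,A_t)=(0,a)$ with probability $\omega_t(X_t)q_t(X_t,a)$.
\item Play $A_t$, observe $Y_t$, and define $\hl_t$ by \eqref{eq:estimate}.
\end{enumerate}
\end{minipage}}
\end{center}

Our main result is that \alg{} meets every sustainable profile.

\begin{theorem}\label{thm:upper}
Let $\eps\ge1/T$ be $(T/K)$-sustainable. Against any adaptive adversary and for each $x\in\X$, with probability at least $1-\delta$, \alg{} satisfies
\[
R_T(x)\le\lambda T\eps(x)=O\bigl(T\eps(x)\ln^{7/2}(KT/\delta)\bigr).
\]
Moreover, with probability at least $1-\delta$, all measurable groups $E\subseteq\X$ simultaneously satisfy $\int_ER_T\,d\D\le\lambda T\int_E\eps\,d\D+2$. For the RKHS class, these guarantees hold for an implementation that only samples from $\D$ and runs in time polynomial in $K$, $T$ and $\ln(1/\delta)$.
\end{theorem}

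For the converse, call $\eps$ \emph{stochastically attainable} for $\F$ if some algorithm has $\E R_T(x)\le T\eps(x)$ for all $x\in\X$ on every stochastic instance in $\F$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\eps$ is stochastically attainable for $\F$, then $96\eps$ is $T$-sustainable for $\F$.
\item If $\eps$ is stochastically attainable for a product class $\F_0^{K+J}$ with $J\ge1$, then $96\eps$ is $(T/J)$-sustainable for $\F_0^K$.
\end{enumerate}
\end{theorem}

Combining the two theorems with \eqref{eq:scaling}, and taking $\delta=1/T$, gives the following.

\begin{corollary}\label{cor:equiv}
If $\eps\ge1/T$ is stochastically attainable for $\F$, then \alg{} with profile $96\sqrt K\eps$ guarantees, against every adaptive adversary,
\[
\E R_T(x)=O\bigl(\sqrt K\ln^{7/2}(KT)\bigr)\cdot T\eps(x)\qquad\text{for all }x\in\X .
\]
If $\F=\F_0^K$ and $\eps$ is stochastically attainable for $\F_0^{2K}$, then the profile $96\eps$ gives the same bound without the factor $\sqrt K$. The hidden constants are universal.
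\end{corollary}

Finally, we evaluate the best common guarantee for kernels. Let $R_T^*$ be the infimum over algorithms of the supremum of $\E R_T(x)$ over environments and contexts.

\begin{theorem}\label{thm:rates}
Consider the RKHS class with $2\le K\le T$. The constants below may depend on $\kappa$ and $\D$.
\begin{enumerate}[label=(\alph*)]
\item Let $\kappa$ be a Mat\'ern kernel of smoothness $\nu>0$ on $[0,1]^d$, and let $\D$ have a density bounded away from zero and infinity. Then
\[
R_T^*=\widetilde\Theta\bigl(K^\theta T^{1-\theta}\bigr),\qquad\theta=\frac\nu{2\nu+d+(\nu-1)_+}.
\]
\item Let $\kappa(x,y)=\sum_j\beta_j\psi_j(x)\psi_j(y)$, where $\beta_j\ge0$ and the $\psi_j$ are uniformly bounded and orthonormal in $L_2(\D)$. Then $R_T^*=\tO(K^\theta T^{1-\theta})$, with $\theta=\frac{c-1}{3c-1}$ if $\beta_j=O(j^{-c})$ and $c>1$, and with $\theta=\frac13$ if $\beta_j=O(e^{-cj})$ and $c>0$. For each of these decay conditions, there is a pair $(\kappa,\D)$ with $R_T^*=\widetilde\Omega(K^\theta T^{1-\theta})$.
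\end{enumerate}
All of the lower bounds hold already for stochastic instances.
\end{theorem}

\section{Analysis}\label{sec:analysis}

We prove the regret bounds of Theorem~\ref{thm:upper} in three steps. We first show that the estimated gaps remain accurate, then bound the regret of the tracking rule, and then balance the profit from the largest rebound against the cost of exploration. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and Theorem~\ref{thm:rates} in Appendix~\ref{app:rates}.

Write $\Delta_t=\Delta_{L_t}$ for the true cumulative gaps, and let $Z_t=\sum_{u\le t}z_u$. The difference $L_t(x,a)-Z_t(x,a)$ does not depend on $a$, so $\Delta_t=\Delta_{Z_t}$ as well. We omit $x$ when a single context is under discussion.

Call a context \emph{good} if the following two conditions hold there. First, for every expert $i$ and every $t\le T$ with $\max_{u\le t}S_u(a_{i,u})\le\sigma_i$,
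\begin{equation}\label{eq:good1}
\Bigl|\sum_{u\le t}(\hl_u-z_u)(a_{i,u})\Bigr|\le\iota\sigma_i,\quad
\sum_{u\le t}\omega_u\,(\hl_u-z_u)(a_{i,u})\le\iota\sigma_i,\quad
\sum_{u\le t}\hl_u(a_{i,u})^2\le\iota\sigma_i^2 .
\end{equation}
Second,
\begin{equation}\label{eq:good2}
\sum_{t=1}^T\bigl(\omega_t\ip{q_t}{z_t}-\ip{p_t}{c_t}\bigr)\le\iota B_{T+1}.
\end{equation}
These conditions are stated in terms of the actual scales $S_t$, however large those turn out to be. They can therefore be established before anything is known about the amount of exploration.

\begin{lemma}\label{lem:good}
Each fixed context is good with probability at least $1-\delta/(2T)$.
\end{lemma}

The proof is in Appendix~\ref{app:good}. Let $\mathcal E$ be the event that the contexts that are not good have $\D$-measure at most $1/T$. By Fubini's theorem and Markov's inequality, $\mathcal E$ has probability at least $1-\delta/2$. The remainder of the upper bound is a deterministic argument on $\mathcal E$.

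\subsection{The error of the loss estimator}

The next lemma is the only place where different contexts interact, and the only place where sustainability is used.

\begin{lemma}\label{lem:accurate}
Let $\eps$ be $(T/K)$-sustainable. On $\mathcal E$, every good context $x$ and every action $a$ satisfy
\begin{align}
|\Delta_t(x,a)-\hD_t(x,a)|&\le\tfrac1{50}\bigl(V_t(x)+\hD_t(x,a)\bigr)&&\text{for }0\le t\le T,\label{eq:gaps}\\
\iota^3S_t(x,a)&\le\tfrac1{200}\,U_{t-1}(x,a)&&\text{for }1\le t\le T.\label{eq:scales}
\end{align}
\end{lemma}

By \eqref{eq:UV}, inequality \eqref{eq:gaps} implies
\begin{equation}\label{eq:conseq}
U_t(x,a)\le4\bigl(V_t(x)+\Delta_t(x,a)\bigr)\qquad\text{and}\qquad\Delta_t(x,a)\le2U_t(x,a).
\end{equation}

\begin{proof}
We use induction on $t$, for all good contexts at once. Suppose that \eqref{eq:scales} holds up to time $t$, which is vacuous for $t=0$.

\emph{Small scales give accurate gaps.} Fix a good context. Apply \eqref{eq:good1} to the constant sequence $a$ with scale $\max_{u\le t}S_u(a)$. Together with \eqref{eq:UV}, this gives
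\[
|Z_t(a)-\hL_t(a)|\le\tfrac1{200}U_t(a)\le\tfrac1{100}\bigl(V_t+\hD_t(a)\bigr),
\]
which is also true for $t=0$. Hence $Z_t(a)\ge\min_b\hL_t(b)-V_t/100$ for every $a$, while the leader satisfies $Z_t(b_{t+1})\le\min_b\hL_t(b)+V_t/100$. The minima of $Z_t$ and $\hL_t$ thus differ by at most $V_t/100$, and \eqref{eq:gaps} follows at time $t$.

\emph{Accurate gaps give enough exploration.} Let $t<T$. By \eqref{eq:conseq} and $V_t\ge s$, every good context $y$ satisfies
\[
e_{t+1}(y,a)\ge\frac\gamma{4K}\cdot\frac{V_t(y)}{V_t(y)+\Delta_t(y,a)}\ge\frac\gamma{4K}\cdot\frac{s(y)}{s(y)+\Delta_t(y,a)} .
\]
Take any $g\in\F$ with $T\int g^2d\mu_{t+1}\le1$. The other contexts have measure at most $1/T$ and $|g|\le1$, so
\begin{equation}\label{eq:info}
\frac TK\int\sum_a\frac{s(y)}{s(y)+\Delta_t(y,a)}\,g(y,a)^2\,\D(dy)\le\frac4\gamma+1\le300\,\iota .
\end{equation}

\emph{Enough exploration gives small scales.} Fix a good context $x$ and an action $a$, and let $b=b_{t+1}(x)$. Define
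\[
\rho=\max\Bigl\{1,\frac{\Delta_t(x,a)}{s(x)},\frac{\Delta_t(x,b)}{s(x)}\Bigr\},\qquad f=\frac{L_t}{\rho\lambda T},\qquad g'=\frac g{\sqrt{300\,\iota\rho}} .
\]
Both $f$ and $g'$ belong to $\F$, because $\F$ is convex and contains $0$. The choice of $\rho$ ensures that $\Delta_f(x,a)$ and $\Delta_f(x,b)$ are at most $\eps(x)$. Furthermore,
\[
\frac\eps{\eps+\Delta_f}=\frac{\rho s}{\rho s+\Delta_t}\le\rho\,\frac s{s+\Delta_t},
\]
so \eqref{eq:info} gives $(T/K)\,\mathcal I_\eps(f,g')\le1$. By sustainability, $g'(x,a)-g'(x,b)\le\eps(x)$. Taking the supremum over $g$, we obtain
\[
8Tm_{t+1}(x,a)\le8T\eps(x)\sqrt{300\,\iota\rho}\le139\sqrt\iota\,\rho s(x)/\lambda .
\]
By \eqref{eq:gaps}, $\Delta_t(x,b)\le V_t(x)/50$. With \eqref{eq:conseq}, this shows that $\rho s(x)\le2U_t(x,a)$. Also $1\le U_t(x,a)/\lambda$. Lemma~\ref{lem:weights} now gives $S_{t+1}(x,a)\le278\sqrt\iota\,U_t(x,a)/\lambda$, which implies \eqref{eq:scales} at time $t+1$.
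\end{proof}

\subsection{Bounding the auxiliary regret}

The tracking rule may follow actions whose estimates are very noisy. Even so, its true regret against an expert depends only on that expert's scale. The restarts make this possible: the last one locks in a gain that covers the noise in the learner's own costs.

\begin{lemma}\label{lem:track}
At a good context, every action sequence $(a_t)$ with at most two switches satisfies
\[
\sum_{t=1}^T\omega_t\bigl(\ip{q_t}{z_t}-z_t(a_t)\bigr)\le3\iota^3\max_{t\le T}S_t(a_t).
\]
\end{lemma}

\begin{proof}
Let $i$ be the expert with sequence $(a_t)$ and scale $\sigma_i=\max_tS_t(a_t)$. For every expert $j$, we have $|\eta_jc_t(j)|\le1/2$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$,
\[
p_t'(j)(1-\eta_j\zeta_t)\le p_t'(j)e^{-\eta_j\zeta_t}\le p_t(j)\bigl(1-\eta_jc_t(j)\bigr).
\]
Dividing by $\eta_j$ and summing over $j$ gives
\[
\ip{p_t}{c_t}\le\zeta_t+2\iota\bar\sigma(p_t)-2\iota\bar\sigma(p_t').
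\]
The restarts divide the rounds into at most $\log_2(8T)\le\iota$ runs. Consider a run $\mathcal R$ with last round $\tau$. There are at most $K^3T^2$ sequences, so $\ln(1/p_1(i))\le\ln(22K^3T^4)\le\iota$. The inequality $p_\tau'(i)\le1$ therefore gives $\sum_{t\in\mathcal R}\zeta_t\le\sum_{t\in\mathcal R}(c_t(i)+\eta_ic_t(i)^2)+\iota/\eta_i$. Using $\bar\sigma(p_1)\le2$, we get
\[
\sum_{t\in\mathcal R}\ip{p_t}{c_t}\le\sum_{t\in\mathcal R}\bigl(c_t(i)+\eta_ic_t(i)^2\bigr)+2\iota^2\sigma_i+4\iota-2\iota\bar\sigma(p_\tau').
\]
Either $B_{T+1}=2$, or the run that ends with the last restart has $\bar\sigma(p_\tau')>B_{T+1}/2$. In both cases, summing over the runs gives
\[
\sum_{t=1}^T\ip{p_t}{c_t}\le\sum_{t=1}^T\bigl(c_t(i)+\eta_ic_t(i)^2\bigr)+2\iota^3\sigma_i+4\iota^2-\iota(B_{T+1}-2).
\]
By \eqref{eq:good1}, the sum on the right is at most $\sum_t\omega_tz_t(a_t)+\iota\sigma_i+\sigma_i/2$. Adding \eqref{eq:good2} cancels the term in $B_{T+1}$. The claim follows because $\iota\ge12$ and $\sigma_i\ge1$.
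\end{proof}

\subsection{The proof of Theorem~\ref{thm:upper}}

Assume that $\mathcal E$ holds, and fix a good context. We will show that $R_T\le s/2$.

\paragraph{The comparator.} Choose an action $a^\circ$ and times $0\le u\le v\le T$ that realize the largest rebound:
\[
W_T=\hD_u(a^\circ)-2\hD_v(a^\circ),\qquad\hD_u(a^\circ)=M_v(a^\circ).
\]
Let $G=s+\hD_u(a^\circ)$, so that $V_t\le G$ for all $t$. Define $a_t=b_{u+1}$ for $t\le u$, $a_t=a^\circ$ for $u<t\le v$, and $a_t=b_{T+1}$ for $t>v$. By \eqref{eq:UV} and the definition of $U_v$,
\[
U_u(b_{u+1})\le2G,\qquad U_v(a^\circ)\le2G,\qquad U_T(b_{T+1})\le2G .
\]
Since $U_t$ is nondecreasing, each of these bounds also holds at all earlier times. Lemma~\ref{lem:track} and \eqref{eq:scales} then give
\[
\sum_{t=1}^T\omega_t\ip{q_t}{z_t}\le\sum_{t=1}^T\omega_tz_t(a_t)+0.03\,G .
\]
Define
\[
\Gamma_t=\sum_{j\le t}\bigl(\Delta_j(a_j)-\Delta_{j-1}(a_j)\bigr)=\sum_{j\le t}z_j(a_j)-\min_bZ_t(b),\qquad H_t(a)=\Delta_t(a)-\Gamma_t .
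\]
Then $H_0(a)=0$ and $H_t(a)-H_{t-1}(a)=z_t(a)-z_t(a_t)$. We have $\pi_t=e_t+\omega_tq_t$ and $R_T=\sum_t\ip{\pi_t}{z_t}-\min_bZ_T(b)$. Therefore
\begin{equation}\label{eq:decomp}
R_T\le0.03\,G+\Gamma_T+\sum_a\sum_{t=1}^Te_t(a)\bigl(H_t(a)-H_{t-1}(a)\bigr).
\end{equation}

\paragraph{The profit from the rebound.} We telescope on each of the three pieces, drop the term $-\Delta_v(b_{T+1})$, and apply \eqref{eq:gaps} four times:
\[
\Gamma_T\le\Delta_u(b_{u+1})+\Delta_v(a^\circ)-\Delta_u(a^\circ)+\Delta_T(b_{T+1})\le\hD_v(a^\circ)-\hD_u(a^\circ)+\tfrac6{50}G .
\]
Since $W_T\ge0$, we have $\hD_v(a^\circ)\le\hD_u(a^\circ)/2$, and so
\begin{equation}\label{eq:profit}
\Gamma_T\le-\tfrac12(G-s)+0.12\,G .
\end{equation}

\paragraph{The cost of exploration.} By \eqref{eq:conseq}, the true gap of the comparator's action lies in $[0,4G]$ throughout each piece, including at both endpoints. Hence $|\Gamma_t|\le12G$ for all $t$.

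Fix an action $a$ and omit it from the notation. Define $e_{T+1}$ by \eqref{eq:explore}. For $t\ge1$, inequality \eqref{eq:conseq} gives both $\Delta_t\le2U_t$ and $\Delta_t\le\Delta_{t-1}+2\le3U_{t-1}$. It follows that
\[
\max\{e_t,e_{t+1}\}\,|H_t|\le\frac\gamma K(3G+12G)=\frac{15\gamma G}K .
\]
The estimates satisfy $|\hl_t|\le4T$, so $V_T\le U_T\le s+16T^2\le s(1+T^2)$. Since $V_t$ and $U_t$ are nondecreasing and start at $s$, we obtain $\sum_{t\le T}|\ln(e_t/e_{t+1})|\le2\ln(1+T^2)\le\iota-1$. Now sum by parts and use $|e_t-e_{t+1}|\le\max\{e_t,e_{t+1}\}\,|\ln(e_t/e_{t+1})|$:
\begin{equation}\label{eq:cost}
\sum_{t=1}^Te_t(H_t-H_{t-1})=e_{T+1}H_T+\sum_{t=1}^T(e_t-e_{t+1})H_t\le\frac{15\gamma\iota G}K=\frac G{4K}.
\end{equation}

Substituting \eqref{eq:profit} and \eqref{eq:cost} into \eqref{eq:decomp} gives
\[
R_T\le\tfrac12s+(0.03-0.5+0.12+0.25)\,G\le\tfrac12s .
\]
For a fixed $x$, the probability that $\mathcal E$ fails or $x$ is not good is at most $3\delta/4$. This proves the first claim. On $\mathcal E$, the contexts that are not good have measure at most $1/T$ and regret at most $2T$, which proves the claim about groups. The implementation in Appendix~\ref{app:impl} adds at most $\delta/4$ to the failure probability.\qed

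\subsection{The proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Fix an algorithm that attains $\eps$ on all stochastic instances of a class. Let $P_f$ be the law of the interaction on instance $f$, including the learner's randomness. Let $\bar\pi_f(a|y)$ be the expectation of $\frac1T\sum_t\pi_t(a|y)$ under $P_f$.

\begin{lemma}\label{lem:twopoint}
Suppose that $8f$ and $8g$ belong to the class, that $\Delta_f(x,a),\Delta_f(x,b)\le\eps(x)$, and that
\[
T\int\sum_{a'}\bar\pi_f(a'|y)\,g(y,a')^2\,\D(dy)\le\tfrac1{32}.
\]
Then $|g(x,a)-g(x,b)|\le6\eps(x)$.
\end{lemma}

\begin{proof}
The instances $f\pm g$ belong to the class and are bounded by $1/4$. The relative entropy from a $\{-1,1\}$-valued law with mean $r$ to one with mean $r'$ is at most $(r-r')^2/(1-r'^2)$. The chain rule gives $\mathrm{KL}(P_f\|P_{f\pm g})\le1/16$. By Pinsker's inequality and the triangle inequality, the total variation distance between $P_{f+g}$ and $P_{f-g}$ is at most $1/2$.

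Let $p=\frac1T\sum_t\pi_t(\cdot|x)$, and let $r_\pm=\ip p{\Delta_{f\pm g}(x,\cdot)}\ge0$. Comparing with action $b$ under $f+g$ and with action $a$ under $f-g$ shows that, on every outcome,
\[
r_++r_-\ge2\ip p{f(x,\cdot)}-f(x,a)-f(x,b)+g(x,a)-g(x,b)\ge g(x,a)-g(x,b)-2\eps(x).
\]
The expectation of $r_\pm$ under $P_{f\pm g}$ is at most $\eps(x)$. Integrate the last display against the minimum of these two laws, which has mass at least $1/2$. This gives $g(x,a)-g(x,b)\le6\eps(x)$. The same argument applies to $-g$.
\end{proof}

Now let $f,g,x,a,b$ satisfy the hypotheses of Definition~\ref{def:sust} for the profile $96\eps$. Put $f'=f/96$ and $g'=g/8$. Then $\Delta_{f'}(x,a),\Delta_{f'}(x,b)\le\eps(x)$ and $n\,\mathcal I_\eps(f',g')\le1/64$.

For part (a), $n=T$. The regret guarantee at a context $y$ forces
\begin{equation}\label{eq:afford}
\bar\pi_{f'}(a'|y)\le\min\Bigl\{1,\frac{\eps(y)}{\Delta_{f'}(y,a')}\Bigr\}\le\frac{2\eps(y)}{\eps(y)+\Delta_{f'}(y,a')}\qquad\text{for all }a' .
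\end{equation}
Lemma~\ref{lem:twopoint} therefore applies to $f'$ and $g'$, and gives $g(x,a)-g(x,b)\le48\eps(x)$.

For part (b), $n=T/J$. Extend $f'$ to $K+J$ actions by adding $J$ copies of action $a$. The bound \eqref{eq:afford} with $a'=a$ holds for the total probability of these copies. Hence some copy $j$ satisfies $T\int\bar\pi_{f'}(j|y)g'(y,a)^2\D(dy)\le1/32$. Apply Lemma~\ref{lem:twopoint} to the actions $j$ and $a$, with the perturbation that equals $g'(\cdot,a)$ on action $j$ and zero elsewhere. This gives $|g(x,a)|\le48\eps(x)$. In the same way $|g(x,b)|\le48\eps(x)$, so $g(x,a)-g(x,b)\le96\eps(x)$.\qed

\section{Discussion}\label{sec:discussion}

Several earlier results relate adversarial and stochastic bandits. \citet{Iwa26} and \citet{ZQSJ26} match the stochastic rates for kernel bandits without contexts. The closest general result that we know is due to \citet{FRSS22}, who bound adversarial regret through the decision-estimation coefficient of a convex hull. Their bounds concern a single regret value, and their upper bound pays for the logarithm of the number of decisions, which here would be policies. Corollary~\ref{cor:equiv} concerns a whole function of the context and has no such term. The reason is that the decision at one context depends on only $K-1$ linear functionals of the loss. The frontier that we describe is across contexts, whereas that of \citet{Lat15} is across the arms of a multi-armed bandit. Subgroup guarantees based on sleeping experts \citep{BL20} require a family of groups to be specified in advance, while Theorem~\ref{thm:upper} covers all measurable groups.

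It is useful to compare Theorem~\ref{thm:rates}(a) with two elementary methods. To reach regret $\eps$ per round at every context, the usual analysis of independent learners on a grid needs about $K\eps^{-2-d/\min\{\nu,1\}}$ rounds. The usual analysis of uniform exploration needs about $K\eps^{-3-d/\nu}$. The grid is thus already optimal for $\nu\le1$. For $\nu>1$, the optimal number is $K\eps^{-3-(d-1)/\nu}$, which is polynomially smaller than both when $d\ge2$. Smoothness beyond the Lipschitz level helps in all directions but one, namely the direction in which the gap grows.

Convexity can be dropped from the characterization of the adversarial problem. By drawing $\ell_t$ at random, an adversary can reproduce the observations of any stochastic instance in the convex hull of $\F$, and cause at least as much expected regret. Hence, for a class closed under negation, the attainable profiles are those that are sustainable for its convex hull, up to the same factors.

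Our results have several limitations. Like \citet{NOV24}, we need access to $\D$, and we do not know whether this can be avoided. The profile is an input to the algorithm, and we have no general efficient test for sustainability. The lower bounds use noisy feedback. We have not determined how much of the factor $\sqrt K$ is necessary when the class couples the actions, and we have not optimized constants, logarithms or running time. Finally, we do not determine the optimal average regret. That can be smaller than the integral of any attainable profile, because different instances may be hard at different contexts.

\appendix

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

This is the duality behind optimal linear estimation \citep{Don94}. Write $m=m_t(x,a)\in[0,2]$ and $\Phi(g)=g(x,a)-g(x,b_t(x))$. Let $\|\cdot\|_\F$ be the gauge of $\F$ on its linear span. Equip $\mathrm{span}(\F)\times L_2(\mu_t)$ with the norm
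\[
\|(g,h)\|=\max\bigl\{\|g\|_\F,\ \sqrt T\,\|h\|_{L_2(\mu_t)}\bigr\}.
\]
By the definition of $m$ and the symmetry of $\F$, the functional $(g,g)\mapsto\Phi(g)$ has norm at most $m$ on the diagonal. Extend it by the Hahn--Banach theorem and restrict the extension to the two factors. This gives
\[
\Phi(g)=\Phi_1(g)+\int wg\,d\mu_t,\qquad|\Phi_1(g)|\le m\|g\|_\F,\qquad\int w^2d\mu_t\le Tm^2 .
\]
Take $S_t(x,a)$ to be the smallest power of two that is at least $\max\{1,Tm\}$.

To make the choice measurable, use the function $w$ of least norm that satisfies the bias constraint of the lemma. By dominated convergence, it suffices to impose that constraint on the countable subset in Assumption~\ref{ass:class}, and this subset also determines $m$. Then $w$ is the $L_2$ limit of the least-norm solutions of finitely many linear inequalities, so it has a version that is jointly measurable in all its arguments.\qed

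\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

Fix a context. Before clipping, the estimate \eqref{eq:estimate} has conditional mean $\int w_{t,x,a}\ell_t\,d\mu_t$ and conditional second moment at most $S_t(a)^2/T$. Clipping a number $y$ to $[-S,S]$ changes it by at most $y^2/S$. Therefore
\[
|\hl_t(a)|\le S_t(a),\qquad\E_t\bigl[\hl_t(a)^2\bigr]\le S_t(a)^2/T,\qquad|\E_t\hl_t(a)-z_t(a)|\le2S_t(a)/T .
\]
Let $\alpha_t\in\mathbb R^K$ be predictable with $\sum_a|\alpha_t(a)|S_t(a)\le1$, and put $\xi_t=\ip{\alpha_t}{\hl_t}$. Then $|\xi_t|\le1$ and $|\E_t\xi_t-\ip{\alpha_t}{z_t}|\le2/T$. By Minkowski's inequality, $\E_t[\xi_t^2]\le1/T$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both $\E_t\exp(\xi_t-\ip{\alpha_t}{z_t})$ and $\E_t\exp(\xi_t^2)$ are at most $e^{3/T}$. By Markov's inequality, each of the events
\[
\sum_{t=1}^T\ip{\alpha_t}{\hl_t-z_t}>\iota\qquad\text{and}\qquad\sum_{t=1}^T\xi_t^2>\iota
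\]
has probability at most $e^{3-\iota}$.

For \eqref{eq:good1}, fix $i$ and $t$ and let $\alpha_u(a)=\ind{u\le t,\ a=a_{i,u},\ S_u(a)\le\sigma_i}/\sigma_i$. Apply the first bound to $\alpha_u$, $-\alpha_u$ and $\omega_u\alpha_u$, and the second bound to $\alpha_u$.

For \eqref{eq:good2}, fix a power of two $B\in[2,8T)$ and apply the first bound to
\[
\alpha_t(a)=-\frac{\omega_t\,\ind{\bar\sigma(p_t)\le B}}B\sum_ip_t(i)\,\ind{a_{i,t}=a,\ S_t(a)\le\sigma_i}.
\]
When $B=B_{T+1}$, the first indicator equals one in every round. The experts excluded by the second indicator have $c_t(i)=2\omega_t\ge\omega_tz_t(a_{i,t})$. The left side of \eqref{eq:good2} is then at most $B\sum_t\ip{\alpha_t}{\hl_t-z_t}$.

There are at most $2T$ scales and at most $2T$ values of $B$, so we have used at most $9K^3T^4$ events. Their total probability is at most $9e^3K^3T^4\bigl(\delta/(KT)\bigr)^9\le\delta/(2T)$.\qed

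\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

All profiles in this proof are constant, and $n\ge1$. For the upper bounds, Theorem~\ref{thm:upper} with $\delta=1/T$ shows that it suffices to find an $n$-sustainable $\eps=\tO(n^{-\theta})$ with $\eps\ge1/T$, where $n=T/K$. Every $\eps\ge2$ is sustainable, so assume that $\eps<2$. If sustainability fails, there are $f,g,x,a$ with
\begin{equation}\label{eq:fail}
\Delta_f(x,a)\le\eps,\qquad|g(x,a)|>\eps/2,\qquad n\,\mathcal I_\eps(f,g)\le1 .
\end{equation}

For the lower bounds, suppose that $\eps/96$ is stochastically attainable with $K$ actions. By Theorem~\ref{thm:lower}, $\eps$ is $n$-sustainable for two actions, where $n=T/\max\{1,K-2\}\le3T/K$. We may assume that $\eps$ is below a small constant. We will construct $f$ and $g$ that vanish on the second action, and a context $x$, such that
\begin{equation}\label{eq:witness}
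f(x,1)=0,\qquad g(x,1)=2\eps,\qquad\mathcal I_\eps(f,g)\lesssim\eps^{1/\theta}\ln(1/\eps).
\end{equation}
Sustainability then forces $n\,\mathcal I_\eps(f,g)>1$, and so $\eps=\widetilde\Omega(n^{-\theta})$.

\paragraph{Part (a).} The Mat\'ern RKHS is the Sobolev space $H^{\nu+d/2}([0,1]^d)$ with an equivalent norm \citep{Wen05}, and this space embeds in the H\"older--Zygmund space of order $\nu$ \citep{Tri92}. We use three standard consequences. There is a constant $C$ such that, for $0<h\le1$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item A function in the unit ball oscillates by at most $Ch^{\min\{\nu,1\}}\ln(e/h)$ on any cube of side $h$.
\item On such a cube, it is uniformly within $Ch^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.
\item For a fixed smooth $\chi:\mathbb R^d\to[0,1]$ supported in $[-1,1]^d$ with $\chi(0)=1$, the function $\chi(\cdot/h)$ has RKHS norm at most $Ch^{-\nu}$.
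\end{enumerate}
Note that $1/\theta=2+(d+(\nu-1)_+)/\nu$.

Suppose that \eqref{eq:fail} holds. Let $h=(\alpha\eps)^{1/\nu}$ for a small constant $\alpha>0$, and let $Q\subseteq[0,1]^d$ be a cube of side $h$ that contains $x$. By the equivalence of norms on polynomials of bounded degree, the root mean square of such a polynomial on $Q$ is at least a constant times its absolute value at $x$. For $\alpha$ small enough, (ii) therefore gives $\int_Qg(y,a)^2\D(dy)\gtrsim\eps^2h^d$. By (i), $\Delta_f(y,a)\le\eps+2Ch^{\min\{\nu,1\}}\ln(e/h)$ on $Q$. Thus
\[
\mathcal I_\eps(f,g)\gtrsim\frac{\eps^2h^{d+(\nu-1)_+}}{\ln(e/h)}\gtrsim\frac{\eps^{1/\theta}}{\ln(e/h)} .
\]
This contradicts \eqref{eq:fail} once $\eps$ exceeds a large constant times $(\ln(en)/n)^\theta$, which proves the upper bound.

For the lower bound, take $x=0$ and $f(y,1)=\alpha y_1$, with $\alpha>0$ small enough that $f$ is in the class. Take $g(y,1)=2\eps\chi(y/h)$ with $h=(2C\eps)^{1/\nu}$, which is in the class by (iii). Then
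\[
\mathcal I_\eps(f,g)\lesssim\eps^2h^{d-1}\int_0^h\frac\eps{\eps+\alpha y_1}\,dy_1\lesssim\eps^2h^{d-1}\min\{h,\ \eps\ln(1/\eps)\},
\]
which gives \eqref{eq:witness}.

\paragraph{Part (b).} Suppose that \eqref{eq:fail} holds, and let $N=n\eps/4$. Write $g(\cdot,a)=\sum_jg_j\sqrt{\beta_j}\psi_j$ with $\sum_jg_j^2\le1$. All weights in $\mathcal I_\eps$ are at least $\eps/4$, so $\sum_jg_j^2(1+N\beta_j)\le2$. By the Cauchy--Schwarz inequality,
\[
\eps^2/4<g(x,a)^2\lesssim\sum_j\frac{\beta_j}{1+N\beta_j}.
\]
The sum is $O(N^{-(c-1)/c})$ under polynomial decay and $O(\ln(e+N)/N)$ under exponential decay. In each case this is a contradiction once $\eps$ exceeds a quantity of order $\tO(n^{-\theta})$.

For the lower bounds, let $\D$ be the uniform product measure on $\X=[-1,1]^{\mathbb N}$. Let $\psi_1=1$ and $\psi_{j+1}(y)=\sqrt3\,y_j$. Take $\beta_j$ proportional to $j^{-c}$ or to $e^{-cj}$, with $3\sum_j\beta_j=1$. Let $x=(1,1,\dots)$, and for a small constant $\alpha>0$ define
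\[
f(y,1)=\alpha(1-y_1),\qquad g(y,1)=\frac{2\eps}k\sum_{j=2}^{k+1}y_j .
\]
The squared RKHS norm of $g(\cdot,1)$ is at most $2\eps^2/(k\beta_{k+2})$. This is at most one for a suitable integer $k$ of order $\eps^{-2/(c-1)}$ in the polynomial case, and for $k=1$ in the exponential case. The coordinates are independent, so
\[
\mathcal I_\eps(f,g)=\frac{4\eps^2}{3k}\cdot\frac12\int_{-1}^1\frac\eps{\eps+\alpha(1-y_1)}\,dy_1\lesssim\frac{\eps^3\ln(1/\eps)}k .
\]
This gives \eqref{eq:witness} in both cases.\qed

\section{Implementing \alg{} for RKHS losses}\label{app:impl}

Let $\Sigma_{t,a}=\int e_t(y,a)\,\varphi(y)\otimes\varphi(y)\,\D(dy)$. At the start of round $t$, draw $N=\lceil16\iota T^2\rceil$ fresh contexts $X_{t,1},\dots,X_{t,N}$ from $\D$, and set
\[
\widehat\Sigma_{t,a}=\frac1N\sum_{j=1}^Ne_t(X_{t,j},a)\,\varphi(X_{t,j})\otimes\varphi(X_{t,j}),\qquad\Lambda_{t,a}=\mathrm{Id}+T\widehat\Sigma_{t,a}.
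\]
Each summand has Hilbert--Schmidt norm at most one, so $\|\widehat\Sigma_{t,a}-\Sigma_{t,a}\|_{\mathrm{HS}}$ has mean at most $N^{-1/2}$ given the past. By McDiarmid's inequality, this norm is at most $(1+\sqrt{2\iota})/\sqrt N\le1/(2T)$, except with probability $e^{-\iota}$.

For the analysis, consider an idealized algorithm that replaces $\widehat\Sigma_{t,a}$ by $\Sigma_{t,a}$ whenever the norm exceeds $1/(2T)$. It can be coupled with the actual algorithm so that they differ with probability at most $KTe^{-\iota}\le\delta/4$. It therefore suffices to verify the properties in Lemma~\ref{lem:weights} when $\|\widehat\Sigma_{t,a}-\Sigma_{t,a}\|_{\mathrm{op}}\le1/(2T)$. In that case $T\Sigma_{t,a}\preceq\Lambda_{t,a}$.

\paragraph{The weights.} Fix $t$ and $x$, and define
\[
h_a=\Lambda_{t,a}^{-1}\varphi(x),\qquad\tau_a=\ip{\varphi(x)}{h_a}^{1/2},\qquad w_a(y,a')=T\,\ind{a'=a}\ip{h_a}{\varphi(y)} .
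\]
We have $\|h_a\|\le\tau_a$ and $T\ip{h_a}{\Sigma_{t,a}h_a}\le\tau_a^2$. The second inequality gives $\int w_a^2\,d\mu_t\le T\tau_a^2$. For $g\in\F$,
\[
\Bigl|g(x,a)-\int w_a\,g\,d\mu_t\Bigr|\le\|\varphi(x)-T\Sigma_{t,a}h_a\|=\bigl\|\bigl(\mathrm{Id}+T(\widehat\Sigma_{t,a}-\Sigma_{t,a})\bigr)h_a\bigr\|\le2\tau_a .
\]
Let $b=b_t(x)$. For $a=b$, use the zero weight and scale one. For $a\ne b$, let $r=2\min\{1,\tau_a+\tau_b\}$. Use the weight $w_a-w_b$ if $r<2$ and the zero weight otherwise. Let $S_t(x,a)$ be the smallest power of two that is at least $\max\{1,Tr\}$. The bounds on the bias and the second moment in Lemma~\ref{lem:weights} follow.

If $\tau_a>0$, the function that equals $\ip{h_a}{\varphi(\cdot)}/\tau_a$ on action $a$ and zero elsewhere is feasible in the definition of $m_t(x,a)$. Hence $m_t(x,a)\ge\tau_a$. The negative of the corresponding function for $b$ shows that $m_t(x,a)\ge\tau_b$. So $r\le4m_t(x,a)$ and $S_t(x,a)\le\max\{1,8Tm_t(x,a)\}$, as required.

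\paragraph{Running time.} We count real arithmetic, elementary functions, evaluations of $\kappa$ and $\eps$, draws from $\D$, and solving the monotone scalar equation for $\zeta_t$ as unit operations. The algorithm stores $(X_t,A_t,I_t,Y_t)$, the sampled contexts $X_{t,j}$, and the numbers $e_t(X_{t,j},a)$. By the Woodbury identity, $\ip{\varphi(x)}{\Lambda_{t,a}^{-1}\varphi(y)}$ is obtained from these data by solving an $N\times N$ linear system.

To evaluate $e_t$ and $q_t$ at a new context $x$, replay rounds $u=1,\dots,t-1$ at $x$. In each replayed round, compute the leader, the exploration probabilities, the scales, the estimates and the update of the tracking rule. This uses only the stored data and needs no recursive call at another context. There are $O(K^3T^2\ln T)$ experts, and each round needs $N+1$ replays. The total running time is therefore polynomial in $K$, $T$ and $\ln(1/\delta)$.

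\end{document}
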